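# Embed to Control Systems with a Hidden Stack: Sample-Efficient Learning beyond Low Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially observed task that calls subtasks and later resumes poses two difficulties for reinforcement learning. (i) The suspended states form a hidden stack, so the rank of the process can be exponential in the horizon. (ii) Those states leave no trace in the near future, so no short window of observations identifies the full state.

We introduce recursive POMDPs, in which consecutive steps communicate through a factor with at most $d$ values, while the stack stores arbitrary hidden states. We impose the future and past sufficiency conditions of Wang, Cai, Yang and Wang on this factor alone. Our algorithm represents each subtask by a $d\times d$ matrix and explores by splicing real and simulated histories. (i) It finds a near-optimal history-dependent policy from quasi-polynomially many episodes. (ii) Polynomially many suffice if the call trees have bounded Strahler number, whatever their depth, or if every value of the factor is reachable. Without past sufficiency, which is known to be dispensable in low-rank POMDPs, exponentially many episodes are necessary. To our knowledge, these are the first sample complexity guarantees for control with a hidden stack of unrestricted depth.

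## 1 Introduction

The theory of learning in partially observed Markov decision processes (POMDPs) rests largely on a bottleneck between past and future. In the low-rank POMDPs of Wang et al. (2022), all dependence across a time step passes through a factor with $d$ values. They prove sample efficiency when both future and past observations carry enough information about this factor. Chen et al. (2022) later removed the condition on the past.

A single bottleneck cannot describe a task that is interrupted and resumed. A program that calls a procedure, or a robot that starts a subtask, sets aside a hidden state and needs it again afterwards. With $D$ pending calls, the rank can be $d^D$. No short continuation reveals the states deep in the stack. Guarantees that are polynomial in the rank and in the observability of the full state are therefore uninformative.

We show that such systems remain learnable under the two original conditions, imposed only on the factor passed from one step to the next. Past sufficiency becomes essential. The input of a subtask can be correlated with the hidden stack, so predicting the subtask correctly from the observed history is not enough. The prediction must be correct for each value of the input, and past sufficiency supplies that control.

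**Contributions.**

- We learn recursive POMD Ps with infinite state and observation spaces from $\widetilde O(K^{O(n)}\log|\Theta|/\epsilon^4)$ episodes (Theorem 5.2). Here $K$ is polynomial in the problem parameters, $\Theta$ is the model class, and $n=O(\log H)$ measures the branching of the call tree. No reachability or mixing is assumed.
- If each value of the factor can be reached with probability $\rho$, the same algorithm has sample complexity polynomial in all parameters and $1/\rho$, for arbitrary call trees (Theorem 5.3).
- Without past sufficiency, $2^{\Omega(H)}$ episodes are necessary even when $d=2$, $n=1$ and $\rho=1/2$ (Theorem 5.4).

**Related Work.** The closest work is Wang et al. (2022). We take from it the two sufficiency conditions, and the use of past sufficiency to localize errors at individual values of the factor. Its analysis builds on the observable operators of Jin et al. (2020). Zhan et al. (2022), Chen et al. (2022) and Liu et al. (2023) treat predictive state representations, with bounds polynomial in their rank. Zhang and Jiang (2025) use a condition on the past for offline evaluation.

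Recursive MDPs with observed states are studied by Etessami and Yannakakis (2015) and Hahn et al. (2022). Hierarchical hidden models go back to Fine et al. (1998). Calls and returns are visible in our model, as in Alur and Madhusudan (2004). Cohen et al. (2012) learn latent-variable grammars from observed trees using inside and outside statistics, without actions or exploration.

Several tools are familiar. Induction on Strahler numbers is surveyed by Esparza et al. (2014). Policy covers appear in Du et al. (2019) and Golowich et al. (2022), and policies assembled from segments in Kwon et al. (2024). The new task is to compare two models whose hidden coordinates differ, without paying for a change of coordinates at every stack frame.

**Notation.** We write $\|\cdot\|$ for the $\ell^1$ or $L^1$ norm and the induced operator norm, and $e_q$ for a standard basis vector. Sums over observations denote integrals against a fixed dominating measure.

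## 2 Recursive Partially Observable Markov Decision Process

The horizon is $H$, there are $A$ actions, and the state and observation spaces may be infinite. The hidden factor at time $h$ is $q_h\in[d_h]$, where $d_h\le d$ and $d_0=1$. The stack starts empty.

At step $h$, the environment draws
$$s_h\sim\psi_{h-1}(\cdot\mid q_{h-1}),\qquad o_h\sim\mathbb O_h(\cdot\mid s_h).$$
The agent sees $o_h$, receives the known reward $r(o_h)\in[0,1]$, and chooses $a_h$. We call $y_h=(o_h,a_h)$ a *letter*. A known function of $(h,y_h)$ assigns it one of three types.

- **Local.** The next factor is $q_h\sim\phi_h(\cdot\mid s_h,a_h)$.
- **Call.** The factor is drawn in the same way, and the frame $(h,s_h,a_h,q_h)$ is pushed.
- **Return.** The top frame $(j,s_j,a_j,q_j)$ is popped, and $q_h\sim\phi_{j,h}(\cdot\mid s_j,a_j,q_j,s_h,a_h)$. If the stack is empty, the episode ends.

If all letters are local, this is the low-rank POMDP of Wang et al. (2022). As there, the process may be run for $k$ unrewarded steps beyond $H$. The learner knows a finite class $\Theta$ of models that contains the true model $\theta^*$. The sizes $d_h$ may depend on the model.

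**Words and Their Order.** A word on $(j,h]$ is a sequence of letters for steps $j+1,\dots,h$. It is *closed* if each of its returns matches one of its calls. It is *balanced* if, in addition, all its calls are matched. Unless stated otherwise, sums over words range over the closed words on the interval in question.

Let $\mathcal W_0$ consist of the empty word and the single letters that are not returns. For $m\ge1$, let $\mathcal W_m$ be the smallest set containing $\mathcal W_{m-1}$ that is stable under
$$x\mapsto wx,\qquad x\mapsto xw,\qquad x\mapsto yxy'. \tag{2.1}$$
Here $w\in\mathcal W_{m-1}$. In the third operation, $x$ is balanced, $y$ is a call and $y'$ is a return.

The least $m$ with $x\in\mathcal W_m$ is the *order* of $x$, a version of the Strahler number of its call tree. A chain of nested calls has order one, however deep it is.

**Lemma 2.1 (Logarithmic Order).** Every closed word of length at most $2^m$ belongs to $\mathcal W_m$.

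*Proof.* See §A. ∎

**Policies and Learning Objective.** A *fragment* $\kappa$ from time $j$ is a policy for the steps after $j$ that sees only those steps. A policy is a fragment from time $0$. We write $\kappa(x)$ for the product of the action probabilities along $x$. The continuation $\kappa|u$ acts as $\kappa$ would after the word $u$, so that $\kappa(ux)=\kappa(u)\,(\kappa|u)(x)$. A random mixture of fragments is a fragment with the averaged weights. The policy $\pi\circ_j\kappa$ follows $\pi$ for $j$ steps and then starts $\kappa$.

Let $V^\pi$ be the expected total reward. Let $V_n^\pi$ count $r(o_{h+1})$ only when the first $h$ letters form a word in $\mathcal W_n$. We seek $\widehat\pi$ with
$$V^{\widehat\pi}\ge\max_\pi V_n^\pi-\epsilon. \tag{2.2}$$
Such a policy competes with every policy whose histories have order at most $n$. For $n\ge\log_2H$, it is $\epsilon$-optimal among all policies.

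## 3 A Nested Embedding for Prediction and Control

### 3.1 Embedding Decomposition via Nested Bellman Operator

A closed word never reads the frames that precede it. For such a word $x$ on $(j,h]$, let $\Phi^\theta(x)_{q'q}$ be the joint density of its observations and of $q_h=q'$, given $q_j=q$, when its actions are taken. For a history $\tau$ on $(0,h]$, put $p^\theta(\tau)=\Phi^\theta(\tau)e_1$. The probability that $q_h=q$ under $\pi$ is
$$P_h^{\theta,\pi}(q)=\sum_\tau\pi(\tau)\,p^\theta(\tau)_q.$$

**Lemma 3.1 (Nested Decomposition).** In each model, $\Phi(\varnothing)=I$, and $\Phi(xx')=\Phi(x')\Phi(x)$ for closed $x,x'$. For a call $y$ and a return $y'$ at given steps, there is a linear operator $\mathbb B(y,y')$ on matrices such that
$$\Phi(yxy')=\mathbb B(y,y')[\Phi(x)]$$
for every balanced $x$. For all $\kappa$, $X$ and $q$,
$$\sum_x\kappa(x)\|\Phi(x)e_q\|\le1,\qquad \sum_{y'}\|\mathbb B(y,y')[X]e_q\|\le A\sum_{q'}\Phi(y)_{q'q}\|Xe_{q'}\|. \tag{3.1}$$

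*Proof.* See §A. ∎

A history with $D$ pending calls has the form $x_0y_1x_1\cdots y_Dx_D$ with balanced $x_i$. The matrices $\Phi(x_i)$, together with the pending letters and their times, form a sufficient embedding of this history. Its size is linear in $D$.

### 3.2 Observing the Factor

The *probe* at time $h$ takes $k$ uniform actions and records $(o_{h+1},a_{h+1},\dots,o_{h+k+1})$. The record is cut after the first return whose call lies outside the probe. Its law therefore depends on the past only through $q_h$. Let $U_h^\theta$ be the linear map sending $e_q$ to that law given $q_h=q$.

**Assumption 3.2 (Future Sufficiency).** For all $\theta\in\Theta$ and $h<H$, the map $U_h^\theta$ has a left inverse $U_h^{\theta,\dagger}$ of norm at most $\nu$.

Without calls, the assumptions of Wang et al. (2022) imply this one, with their constant multiplied by $A^k$ because we average over actions. Nothing is assumed about observing the stack.

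## 4 Algorithm Description of Nested ETC

Nested Embed to Control (Nested ETC) keeps a pool $\Pi_j$ of policies and a pool $\mathcal K_j$ of fragments for each time $j$.

For a policy $\pi$, let $\pi^{(i)}$ be the policy obtained by making all actions from step $i-\ell+1$ onward uniform. The integer $\ell\ge0$ is that of Assumption 5.1 below. To *enroll* $\pi$ means to put $\pi^{(i)}$ in $\Pi_j$ for all $i\le j$. Thus $\Pi_j\subseteq\Pi_{j+1}$. Initially, each pool contains only the uniform policy or fragment.

### 4.1 Data Collection

An *experiment* $e=(\pi,j,\kappa,h)$, with $0\le j\le h<H$, runs $\pi\circ_j\kappa$ for $h$ steps and then probes. Its outcome consists of the history $\tau$ on $(0,j]$, the word $x$ on $(j,h]$, and the probe. If $\tau$ or $x$ is not closed, the outcome is a null symbol.

The set $\mathcal E$ of *tests* contains the experiments with $\pi\in\Pi_j$ for which one of the following holds:

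- $\kappa\in\mathcal K_j$;
- $h\ge j+2$, and $\kappa$ acts uniformly at steps $j+1$ and $h$ and follows a member of $\mathcal K_{j+1}$ in between.

### 4.2 Density Estimation

Given an accuracy parameter $\beta\le1/2$, put $\beta_0=\beta^2/|\mathcal E|$. We estimate the outcome law of each test to $L^1$ error $\beta_0/2$, using fresh episodes. The confidence set $\mathcal C$ consists of the models within $\beta_0/2$ of every estimate.

Any density estimator with this accuracy can be used. The minimum distance estimator attains $L^1$ error $\xi$ with probability $1-\delta'$ from $O(\xi^{-2}\log(2|\Theta|/\delta'))$ samples (Devroye and Lugosi, 2001, Chapter 6).

### 4.3 Exploration by Splicing

The disagreement of two models on words of order at most $m$ is
$$\Delta_m(e;\theta,\theta')=\sum_\tau\sum_{x\in\mathcal W_m}\pi(\tau)\kappa(x)\big\|U_h^\theta\Phi^\theta(x)p^\theta(\tau)-U_h^{\theta'}\Phi^{\theta'}(x)p^{\theta'}(\tau)\big\|.$$
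Let $W_m(j,h)$ be its maximum over $\theta,\theta'\in\mathcal C$, $\pi\in\Pi_j$ and all fragments $\kappa$. The maximum over $\kappa$ is attained, by backward induction. Put $W_m=\max_{j,h}W_m(j,h)$.

For each $1\le m\le n$ and each $(j,h)$, we select a maximizer. We apply the following procedure to each of its two models, denoted by $\theta$.

Let $\mathcal U_m$ be the set of concatenations of words from $\mathcal W_{m-1}$. For $j\le i\le h$ and $u\in\mathcal U_m$ on $(j,i]$, define
$$\alpha_i(u,q)=\sum_\tau\pi(\tau)\kappa(u)\,[\Phi^\theta(u)p^\theta(\tau)]_q,\qquad \alpha_i(q)=\sum_{u\in\mathcal U_m}\alpha_i(u,q).$$
When $\alpha_i(q)>0$, let $\lambda_{i,q}=\alpha_i(\cdot,q)/\alpha_i(q)$, and let $\pi_{i,q}$ maximize $P_i^{\theta,\pi'}(q)$ over $\pi'\in\Pi_i$.

1. Enroll $\pi\circ_j\kappa$.
2. For each such $(i,q)$, enroll $\pi_{i,q}\circ_i\kappa_{i,q}$, where $\kappa_{i,q}$ is the mixture of $\kappa|u$ over $u\sim\lambda_{i,q}$.
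3. For each such $(i,q)$, add to $\mathcal K_{i+1}$ the mixture of $\kappa|uy$. Here $u\sim\lambda_{i,q}$, and independently $y$ is letter $i+1$ of a simulated run of $\pi_{i,q}$ in $\theta$. If that run has ended, $y$ is arbitrary.
4. For every $i<H$ and $q$, enroll a policy that maximizes $P_i^{\theta,\pi'}(q)$ over all $\pi'$.

In Steps 2 and 3, the agent acts in the real environment as though it had seen a simulated history. All additions take effect at the end of the round.

> **Algorithm 1: Nested ETC.** Input: $n,\beta,\epsilon$ and a round limit $T$. In each round:
>
> (a) Run the tests and form $\mathcal C$.
>
> (b) If $W_n(0,h)\le\epsilon/(2H)$ for all $h<H$, output a maximizer of $V_n^\pi$ in any model of $\mathcal C$.
>
> (c) Otherwise, enlarge the pools as in §4.3.
>
> If $\mathcal C$ is empty or the rounds are exhausted, output any policy.

## 5 Analysis

**Assumption 5.1 (Past Sufficiency).** For all $\theta\in\Theta$, $h<H$, vectors $g$, and policies $\pi$ that act uniformly from step $h-\ell+1$ onward,
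$$\sum_qP_h^{\theta,\pi}(q)\,|g_q|\le\gamma\sum_\tau\pi(\tau)\,\big|\langle g,p^\theta(\tau)\rangle\big|.$$

This says that $\mathbb E|g(q_h)|\le\gamma\,\mathbb E\big|\mathbb E[g(q_h)\mid\tau]\big|$. It holds if the reverse emission operator of Wang et al. (2022) has a left inverse of norm at most $\gamma$ for each action sequence in its window. Our version allows the whole past to be used. It puts no lower bound on any $P_h^{\theta,\pi}(q)$.

Let
$$K=2dHA^{\ell+1}\nu\gamma.$$
Below, $\epsilon,\delta\in(0,1)$, and $\widetilde O$ hides logarithmic factors in $1/\epsilon$ and $1/\rho$. The round limit is specified in Lemma B.2.

**Theorem 5.2 (General Recursive POMDPs).** Suppose Assumptions 3.2 and 5.1 hold, and let $1\le n\le\lceil\log_2H\rceil+1$. Run Algorithm 1 with $\beta=\epsilon K^{-cn}$, where $c$ is a sufficiently large absolute constant. With probability at least $1-\delta$, its output satisfies (2.2). The number of episodes is
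$$\widetilde O\big(K^{O(n)}\,\epsilon^{-4}\log(2|\Theta|/\delta)\big).$$

The bound is polynomial for fixed order and quasi-polynomial against unrestricted policies. It does not depend on the stack depth or on the sizes of the state and observation spaces.

**Theorem 5.3 (Reachable Factors).** Suppose in addition that $\max_\pi P_h^{\theta,\pi}(q)\ge\rho$ for all $\theta\in\Theta$, $h<H$ and $q$. Run Algorithm 1 with $n=\lceil\log_2H\rceil+1$ and $\beta=\epsilon\rho^2K^{-c}$, where $c$ is a sufficiently large absolute constant. With probability at least $1-\delta$, its output is $\epsilon$-optimal among all policies. The number of episodes is
$$\widetilde O\big(K^{O(1)}\rho^{-8}\epsilon^{-4}\log(2|\Theta|/\delta)\big).$$

*Proof of Theorems 5.2 and 5.3.* See §B. ∎

Reachability concerns only the values of the factor. The reaching policies need not be known, and individual stack configurations may be exponentially rare.

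**Theorem 5.4 (Past Sufficiency Cannot Be Removed).** For every $D\ge1$, there is a class with $H=3D+1$, $d=A=2$ and $|\Theta|=2^D$ that has the following properties.

- Assumption 3.2 holds with $k=0$ and $\nu\le4H$.
- Reachability holds with $\rho=1/2$, and all histories have order at most one.
- Any learner that outputs a $1/8$-optimal policy with probability $3/4$ in every model needs at least $2^{D-5}-1$ episodes.

Each return uses one stored bit. The bound persists if each stored bit is disclosed to the learner independently with probability $1/2$.

*Proof.* See §D. ∎

Future sufficiency cannot be removed either. In the combination lock of Krishnamurthy et al. (2016), the state is determined by the past actions.

**An Example of Exponential Rank.** Take $D$ calls, $D$ returns and a final observation. Let $s_h=(q_{h-1},\xi_h)$, where $\xi_h$ is a fresh uniform sign. The observation shows both coordinates, each flipped independently with probability $1/4$. A call sets $q_h=\xi_h$, and the return matching step $j$ sets $q_h=\xi_j$.

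Both sufficiency conditions hold with $\nu=\gamma=2$. Each $\xi_j$ is read at its call and again after its return. These pairs of readings are independent, and each has an invertible $2\times2$ joint law. Hence the matrix of joint probabilities of the first $D$ observations and the remaining ones has rank at least $2^D$. Every predictive state representation of the process has at least this dimension.

## 6 Conclusion

Future and past sufficiency of a small factor make a POMDP learnable even when a hidden stack gives it exponential rank. Neither condition can be dropped.

Our results are statistical, and the algorithm is not computationally efficient. Its rate $\epsilon^{-4}$ is worse than the rate $\epsilon^{-2}$ known without a stack. We have not determined whether the factor $K^{O(\log H)}$ is necessary when neither the order nor the reachability is controlled.

## A Proof of Preliminary Result

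**Proof of Lemma 2.1.** We use induction on $m$ and then on the length. Closed words of length at most one lie in $\mathcal W_0$. Consider a longer closed word. If its first and last letters match, apply the third operation in (2.1) to its interior. Otherwise, cut after the return matching the first letter, or after the first letter if there is no such return. Both parts are nonempty and closed. The shorter lies in $\mathcal W_{m-1}$ and the longer in $\mathcal W_m$. ∎

**Proof of Lemma 3.1.** The product rule holds because $x'$ reads no earlier frame. Let $y=(o,a)$ occur at step $j$ and $y'=(o',a')$ at step $h$. Define
$$\begin{aligned}\mathbb B(y,y')[X]_{q'q}=\sum_{b,b'}X_{b'b}\iint&\psi_{j-1}(ds\mid q)\,\mathbb O_j(o\mid s)\,\phi_j(b\mid s,a)\\&\times\psi_{h-1}(ds'\mid b')\,\mathbb O_h(o'\mid s')\,\phi_{j,h}(q'\mid s,a,b,s',a').\end{aligned}$$
Conditioning on $q_j=b$ and $q_{h-1}=b'$ gives the nesting identity. The first inequality in (3.1) sums the probabilities of disjoint events. For the second, take absolute values and sum over $q'$, $o'$ and $a'$. ∎

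**Replacing a Subword.** Suppose $u\omega u'$ and $\omega$ are closed, $\omega$ is a word on $(i,i']$, and no call in $\omega$ is matched in $u'$. Then
$$\Phi(u\omega u')=\Psi_{u,u'}[\Phi(\omega)]$$
for a linear map $\Psi_{u,u'}$ with nonnegative coefficients. Its value on $e_{q'}e_q^\top$ is the density matrix of the following run: generate $u$ with $q_i=q$, skip to time $i'$ with the stack unchanged and the factor set to $q'$, and generate $u'$.

Given the stack and the factor, the suffixes $u'$ with a fixed end time have total probability at most one. Therefore, for any fragment $\kappa$, matrix $E$ and vector $p\ge0$,
$$\sum_{u'}\kappa(u')\,\|\Psi_{u,u'}[E]p\|\le\sum_q[\Phi(u)p]_q\,\|Ee_q\|. \tag{A.1}$$

## B Proof of Main Result

We write $a\lesssim b$ if $a\le K^cb$ for an absolute constant $c$. We work on the event that all density estimates have the required accuracy. Then $\theta^*\in\mathcal C$, and any two models in $\mathcal C$ are within $\beta_0$ on each test. Since the uniform fragment is tested,
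$$W_0\le A\beta. \tag{B.1}$$

### B.1 Computing the Model Difference

Fix a round and a model $\theta\in\mathcal C$. Unstarred quantities refer to $\theta$ and starred ones to $\theta^*$. We use $q$ for factor values in $\theta$ and $v$ for those in $\theta^*$. Time indices are omitted when the words determine them. The coverage of the pools is
$$\mu_i(q)=\max_{\pi\in\Pi_i}P_i^\pi(q),\qquad\mu_i^*(v)=\max_{\pi\in\Pi_i}P_i^{*,\pi}(v).$$

The matrices $G=U^\dagger U^*$ and $F=U^{*\dagger}U$ translate between the two models. They have norm at most $\nu$, but need not be inverse to each other. Define
$$\begin{aligned}\widetilde\Phi(x)&=G\Phi^*(x)F,&D(x)&=\Phi(x)-\widetilde\Phi(x),\\L(x)&=F\Phi(x)-\Phi^*(x)F,&R(x)&=\Phi(x)G-G\Phi^*(x),\end{aligned}$$
and
$$Z(y,y')[X]=\mathbb B(y,y')[GXF]-G\,\mathbb B^*(y,y')[X]\,F.$$
Lemma 3.1 gives
$$\begin{aligned}D(wx)&=D(x)\Phi(w)+G\Phi^*(x)L(w),\\D(xw)&=\Phi(w)D(x)+R(w)\Phi^*(x)F,\\D(yxy')&=\mathbb B(y,y')[D(x)]+Z(y,y')[\Phi^*(x)],\end{aligned}\tag{B.2}$$
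as well as
$$D(xx')=D(x')\Phi(x)+\widetilde\Phi(x')D(x)+G\Phi^*(x')(FG-I)\Phi^*(x)F. \tag{B.3}$$

**Lemma B.1 (Errors at Individual Factor Values).**

(a) For $\pi\in\Pi_i$, we have $P_i^\pi(q)|F_{vq}|\lesssim P_i^{*,\pi}(v)+\beta$. Also $\mu_i^*(v)|G_{qv}|\lesssim\mu_i(q)+\beta$.

(b) For $\eta\ge\beta$,
$$(\mu_i^*(v)+\eta)\big(\|(UG-U^*)e_v\|+\|(FG-I)e_v\|\big)\lesssim\eta.$$

(c) Let $\eta\ge\max\{\beta,W_m(j,h)\}$. For every fragment $\kappa$, with sums over $w\in\mathcal W_m$ on $(j,h]$,
$$\begin{aligned}(\mu_j(q)+\eta)\sum_w\kappa(w)\big(\|D(w)e_q\|+\|L(w)e_q\|\big)&\lesssim\eta,\\(\mu_j^*(v)+\eta)\sum_w\kappa(w)\|R(w)e_v\|&\lesssim\eta.\end{aligned}$$

*Proof.* See §C.1. ∎

### B.2 Confidence Set Analysis

For each interval $(a,b]$, define on $d_b^*\times d_a^*$ matrices $f$
$$N_\kappa(f)=\sum_{x\text{ balanced}}\kappa(x)\,|\langle f,\Phi^*(x)\rangle|,\qquad \|f\|_{a,b}=\beta\|f\|_\infty+\frac1\beta\sum_{\kappa\in\mathcal K_a}N_\kappa(f).$$
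Here $\|f\|_\infty$ is the largest absolute entry. A round that enlarges the pools is *productive* if at least one of the following occurs.

- An enrolled policy $\pi'$ has $P_i^{*,\pi'}(v)>2A^\ell(\mu_i^*(v)+\beta)$ for some $i,v$.
- A fragment $\kappa$ added to $\mathcal K_a$ has $N_\kappa(f)>2d^2\beta\|f\|_{a,b}$ for some $b,f$.

**Lemma B.2 (Few Productive Rounds).** For $T=\lceil K^c\log(1/\beta)\rceil$ with a sufficiently large absolute constant $c$, the first $T$ rounds cannot all be productive. Throughout them, $|\mathcal E|\lesssim T^2$.

*Proof.* See §C.2. ∎

In an unproductive round, every enrolled $\pi'$ satisfies
$$P_i^{*,\pi'}(v)\lesssim\mu_i^*(v)+\beta,\qquad\sum_v|G_{qv}|P_i^{*,\pi'}(v)\lesssim\mu_i(q)+\beta. \tag{B.4}$$
The second inequality uses Lemma B.1(a).

Now fix an experiment $e=(\pi,j,\kappa,h)$ selected at order $m$, and let $\theta$ be one of its two models. Consider five families of *source matrices* $E(\omega)$, indexed by words $\omega$ starting at time $i$.

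| Family | $\omega$ | $E(\omega)$ |
|---|---|---|
| S1 | $w$ | $D(w)$ |
| S2 | $wx$ | $G\Phi^*(x)L(w)$ |
| S3 | $xw$ | $R(w)\Phi^*(x)F$ |
| S4 | $xx'$ | $G\Phi^*(x')(FG-I)\Phi^*(x)F$ |
| S5 | $yxy'$ | $Z(y,y')[\Phi^*(x)]$ |

In each family the end times of all parts are fixed, and $w$ ranges over $\mathcal W_{m'}$ for a given $m'$.

**Lemma B.3 (Source Errors).** Suppose the round is unproductive, $\eta\ge\max\{\beta,W_{m'}\}$, and $\alpha_i(q)\le\Lambda(\mu_i(q)+\eta)$ for all $q$. Then each family satisfies
$$\sum_{u\in\mathcal U_m}\sum_q\alpha_i(u,q)\sum_\omega(\kappa|u)(\omega)\,\|E(\omega)e_q\|\lesssim\Lambda\eta.$$

*Proof.* See §C.3. ∎

Finally, put
$$\mathcal D=\sum_\tau\sum_{x\in\mathcal W_m}\pi(\tau)\kappa(x)\|D(x)p(\tau)\|.$$
We have the identity
$$U\Phi p-U^*\Phi^*p^*=UDp+UG\Phi^*(Fp-p^*)+(UG-U^*)\Phi^*p^*.$$
After summation, the second term is at most $\nu^2\beta_0$, because the probe at time $j$ under $\pi$ is tested. For the third, apply (B.4) to $\pi\circ_j\kappa$ and use Lemma B.1(b). In an unproductive round, this gives
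$$\Delta_m(e;\theta,\theta^*)\lesssim\mathcal D+\beta. \tag{B.5}$$

### B.3 Proof of Theorem 5.2

We show that an unproductive round satisfies
$$W_m\lesssim W_{m-1}+\beta\qquad(1\le m\le n). \tag{B.6}$$
Put $\eta=W_{m-1}+\beta$, and fix a selected experiment and model as above.

**Part I: Covering the prefixes.** For each $u\in\mathcal U_m$ on $(j,i]$, fix a factorization $u=w_1\cdots w_t$ into nonempty words of $\mathcal W_{m-1}$. Telescoping gives
$$\Phi(u)G-G\Phi^*(u)=\sum_{b=1}^t\Phi(w_{b+1}\cdots w_t)\,R(w_b)\,\Phi^*(w_1\cdots w_{b-1}).$$
Apply this to $p^*(\tau)$, and sum the norms with weights $\pi(\tau)\kappa(u)$. Group the terms by the interval occupied by $w_b$, for which there are at most $H^2$ choices.

Within a group, the suffix contributes a factor of at most one by (3.1). The mass entering $w_b$ at value $v$ is at most its probability under $\pi\circ_j\kappa$ in $\theta^*$. By (B.4) and Lemma B.1(c), each group contributes $\lesssim\eta$. The test at time $j$ also gives $\sum_\tau\pi(\tau)\|p-Gp^*\|\le\nu\beta_0$. Hence
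$$\sum_\tau\sum_{u\in\mathcal U_m}\pi(\tau)\kappa(u)\|\Phi(u)p(\tau)-G\Phi^*(u)p^*(\tau)\|\lesssim\eta.$$
Taking coordinate $q$ and using (B.4), we obtain
$$\alpha_i(q)\lesssim\mu_i(q)+\eta. \tag{B.7}$$

**Part II: Expanding a word.** Each $x\in\mathcal W_m$ is built from a word in $\mathcal W_{m-1}$ by the operations (2.1), each of which increases the length. Fix one such derivation, depending only on the types of the letters. Applying (B.2) along it expresses $D(x)$ as a sum of terms
$$\Psi_{u,u'}[E(\omega)],\qquad x=u\omega u'.$$
Here $E$ belongs to S1, S2, S3 or S5, with $m'=m-1$. The prefix $u$ is a concatenation of calls and words of $\mathcal W_{m-1}$, so $u\in\mathcal U_m$. Everything outside $\omega$ is evaluated in the single model $\theta$. Thus no change of coordinates is charged to the surrounding frames.

Group the terms by family and by the end times of the parts of $\omega$, including its start time. There are $O(H^3)$ groups, and each $x$ contributes at most once to each. Sum over $u'$ by (A.1), and apply Lemma B.3 with (B.7). This gives $\mathcal D\lesssim\eta$. By (B.5), both selected models are within $\lesssim\eta$ of $\theta^*$. The triangle inequality proves (B.6).

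**Part III: Stopping and sample size.** By (B.1) and (B.6), an unproductive round has $W_n\le K^{O(n)}\beta\le\epsilon/(2H)$. The algorithm would then have stopped before enlarging the pools. Every round that does not stop is therefore productive, and Lemma B.2 guarantees termination.

At termination, the probe at time $h$ includes $o_{h+1}$. Thus every $\theta\in\mathcal C$ and every $\pi$ satisfy
$$|V_n^\pi(\theta)-V_n^\pi(\theta^*)|\le\sum_{h<H}W_n(0,h)\le\epsilon/2.$$
Since $V^{\widehat\pi}\ge V_n^{\widehat\pi}$, we obtain (2.2).

Allow each density estimate failure probability $\delta/(T|\mathcal E|)$. A round then uses
$$O\big(|\mathcal E|^3\beta^{-4}\log(2|\Theta|T|\mathcal E|/\delta)\big)$$
episodes. Lemma B.2 and a union bound complete the proof. ∎

### B.4 Proof of Theorem 5.3

By Lemma 2.1, both $\mathcal W_n$ and $\mathcal U_n$ contain all closed words of length at most $H$. Write
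$$\epsilon_1=\epsilon\rho K^{-c_1},\qquad\beta=\epsilon_1\rho K^{-c_2},$$
with sufficiently large absolute constants $c_1,c_2$. The constants hidden in $\lesssim$ do not depend on them.

We prove that an unproductive round has $W_n(j,h)\le\epsilon_1$ for all $j\le h$. Part III above then applies unchanged. We use induction on $h$ and, for fixed $h$, downward induction on $j$. The case $j=h$ is a test. Let $j<h$, and fix the experiment selected at order $n$ and one of its models $\theta$.

**Part I: Accuracy on shorter intervals.** For $i<h$, let $\pi'$ be the policy enrolled in Step 4 for $(i,q)$. Since $p-Gp^*=U^\dagger(Up-U^*p^*)$,
$$\rho\le P_i^{\pi'}(q)\le\sum_v|G_{qv}|P_i^{*,\pi'}(v)+\nu W_n(0,i).$$
The last term is at most $\rho/2$ by induction. By (B.4) and the choice of $\beta$,
$$\rho\lesssim\mu_i(q)\qquad(i<h). \tag{B.8}$$
For $j<a<b\le h$, the induction hypothesis gives $W_n(a,b)\le\epsilon_1$. Lemma B.1(c), (B.8) and the choice of $c_1$ now imply
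$$\sum_{x\text{ on }(a,b]}\kappa'(x)\|D(x)e_q\|\le H^{-2}\qquad\text{for all }\kappa',q. \tag{B.9}$$

**Part II: Expanding the whole tree.** We expand $D(x)$ recursively by three rules.

- For the empty word or a single letter, stop.
- If the first and last letters match, use the third identity in (B.2).
- Otherwise, make the cut from the proof of Lemma 2.1, apply (B.3), and expand both occurrences of $D$.

This expresses $D(x)$ as a sum of terms $\widetilde\Psi_{u,u'}[E(\omega)]$, with $x=u\omega u'$. The sources lie in S1 with $m'=0$, in S4, or in S5. Each starts at a time $i<h$ and ends after time $j$.

To describe $\widetilde\Psi$, write $u'=x_0y_1x_1\cdots y_tx_t$, where the $y_b$ are the returns unmatched within $u'$. Then $\widetilde\Psi_{u,u'}$ is obtained from $\Psi_{u,u'}$ by replacing $\Phi(x_b)$ with $\widetilde\Phi(x_b)$ for every nonempty $x_b$. Indeed, the first part of a cut is a single letter or a matched pair with its interior. It is not cut again at the same depth. So at most one factor $\widetilde\Phi$ arises at each depth, and it covers the rest of the word at that depth.

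We claim that (A.1) holds for $\widetilde\Psi$ with an extra factor of $3$. Condition on the stack and the factor at the start of $x_0$, and use the entrywise bound $|\widetilde\Phi|\le\Phi+|D|$.

The words $x_0y_1$, together with the words $x_0$ that end at time $h$, form a prefix-free family. Their weights under $\Phi$, including the probability of $y_1$, sum to at most one. By (B.9), their weights under $|D|$ sum to at most $1/H$ over all end times. Repeating this argument after each unmatched return bounds the total absolute weight of the suffixes by $(1+1/H)^H\le3$. This proves the claim.

By (B.1) and (B.8), Lemma B.3 applies with $\eta=A\beta$ and $\Lambda\lesssim1/\rho$. Grouping the sources as before gives $\mathcal D\lesssim\beta/\rho$. Applying (B.5) to both selected models yields $W_n(j,h)\lesssim\beta/\rho$. This is at most $\epsilon_1$ by the choice of $c_2$. ∎

## C Proof of Auxiliary Result

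### C.1 Proof of Lemma B.1

Applying Assumption 5.1 row by row shows that, for $\pi\in\Pi_i$ and any linear map $M$ into an $L^1$ space,
$$\sum_qP_i^\pi(q)\|Me_q\|\le\gamma\sum_\tau\pi(\tau)\|Mp(\tau)\|. \tag{C.1}$$
The same holds in $\theta^*$. Moreover, for any vectors $z,z^*$,
$$\max\{\|z-Gz^*\|,\ \|Fz-z^*\|\}\le\nu\|Uz-U^*z^*\|. \tag{C.2}$$
The test at time $i$ gives $\sum_\tau\pi(\tau)\|Up(\tau)-U^*p^*(\tau)\|\le\beta_0$.

For (a), apply (C.1) to row $v$ of $F$ and use (C.2):
$$P_i^\pi(q)|F_{vq}|\le\gamma\big(P_i^{*,\pi}(v)+\nu\beta_0\big).$$
For the other inequality, exchange the models and take a policy attaining $\mu_i^*(v)$.

For (b), apply (C.1) in $\theta^*$ to
$$(UG-U^*)p^*=U(Gp^*-p)+(Up-U^*p^*).$$
This gives $\mu_i^*(v)\|(UG-U^*)e_v\|\lesssim\beta_0$. Now use $FG-I=U^{*\dagger}(UG-U^*)$ and the fact that both norms in (b) are $\lesssim1$.

For (c), use
$$\begin{aligned}Dp&=(\Phi p-G\Phi^*p^*)+G\Phi^*(p^*-Fp),\\Lp&=(F\Phi p-\Phi^*p^*)+\Phi^*(p^*-Fp),\\Rp^*&=(\Phi p-G\Phi^*p^*)+\Phi(Gp^*-p).\end{aligned}\tag{C.3}$$
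Sum the norms with weights $\pi(\tau)\kappa(w)$, for $\pi\in\Pi_j$. By (C.2) and (3.1), each sum is at most $\nu W_m(j,h)+\nu^2\beta_0$. Apply (C.1) with a policy attaining $\mu_j(q)$ or $\mu_j^*(v)$. Finally, the sums in (c) are always $\lesssim1$, which accounts for the added $\eta$. ∎

### C.2 Proof of Lemma B.2

Each round adds $\lesssim1$ elements to the pools. Thus each pool has size $\lesssim T$, and $|\mathcal E|\lesssim T^2$.

For histories of length $i$, we have $\pi^{(i)}(\tau)\ge A^{-\ell}\pi(\tau)$. The first kind of productive round therefore at least doubles some $\mu_i^*(v)+\beta$. There are at most $Hd\log_2(2/\beta)$ such rounds.

For the second kind, let $\mathcal B$ be the unit ball of $\|\cdot\|_{a,b}$, and choose $f\in\mathcal B$ with $N_\kappa(f)/\beta>2d^2$. By the Hahn–Banach theorem, there is a linear functional $\zeta$ with $|\zeta|\le N_\kappa/\beta$ and $\zeta(f)>2d^2$. The new unit ball lies in $\mathcal B\cap\{|\zeta|\le1\}$.

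Among parallel sections of a symmetric convex body, the central one has the largest volume. Moreover, $\mathcal B$ contains the double cone over $\mathcal B\cap\ker\zeta$ with apexes $\pm f$. The dimension is at most $d^2$, so the slab contains at most a fraction $d^2/\zeta(f)<1/2$ of the volume.

The unit ball always lies in the cube of radius $1/\beta$. Since $N_\kappa(f)\le d\|f\|_\infty$, it contains the cube of radius $(\beta+d|\mathcal K_a|/\beta)^{-1}$. The number of rounds of the second kind is therefore at most
$$H^2d^2\log_2\big(1+d\max_a|\mathcal K_a|/\beta^2\big).$$
The total is $\lesssim\log(T/\beta)$, which is less than $T$ for the stated choice. ∎

### C.3 Proof of Lemma B.3

**Part I: Families S1 and S2.** For S2, summing over $x$ costs a factor of at most $\nu$ by (3.1). For both families, Lemma B.1(c) then bounds the sum over $w$ by $\lesssim\eta/(\mu_i(q)+\eta)$, uniformly in $u$. Multiply by $\alpha_i(q)$ and sum over $q$.

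**Part II: Families S3 and S4.** Let $x$ end at time $a$. The absolute mass arriving at the true value $v'$ is at most
$$S(v')=\sum_q\alpha_i(q)\sum_v|F_{vq}|\sum_x\kappa_{i,q}(x)\Phi^*(x)_{v'v}.$$
By the hypothesis and Lemma B.1(a),
$$\alpha_i(q)|F_{vq}|\lesssim\Lambda\big(P_i^{*,\pi_{i,q}}(v)+\eta\big).$$
The spliced policies are enrolled in Step 2, so (B.4) gives
$$S(v')\lesssim\Lambda\Big(\sum_qP_a^{*,\pi_{i,q}\circ_i\kappa_{i,q}}(v')+\eta\Big)\lesssim\Lambda(\mu_a^*(v')+\eta).$$
Here and below, only values with $\alpha_i(q)>0$ are included. The remaining sum from $v'$ is $\lesssim\eta/(\mu_a^*(v')+\eta)$ for every continuation policy. This follows from Lemma B.1(c) for S3, and from Lemma B.1(b) and (3.1) for S4.

**Part III: Family S5 on the tests.** Let $y$ occur at step $i+1$ and $y'$ at step $b+1$, so that $x$ is balanced on $(i+1,b]$. Fix $q$, and let $\pi'=\pi_{i,q}$. For $\kappa'\in\mathcal K_{i+1}$, consider
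$$Z(y,y')[\Phi^*(x)]=D(yxy')-\mathbb B(y,y')[D(x)].$$
Apply this to $p(\tau)$, and sum the norms over $\tau,y,x,y'$ with weights $A^{-2}\pi'(\tau)\kappa'(x)$.

The first term is $\lesssim\beta_0$, by (C.3) and the second kind of test. By (3.1), the second term is at most
$$\sum_{q'}P_{i+1}^{\pi'}(q')\sum_x\kappa'(x)\|D(x)e_{q'}\|.$$
Since $\pi'\in\Pi_{i+1}$, the experiment $(\pi',i+1,\kappa',b)$ is a test. Hence this is also $\lesssim\beta_0$, by (C.1) and (C.3).

For $\iota=(y,y',q')$, define $f_\iota$ by $\langle f_\iota,X\rangle=Z(y,y')[X]_{q'q}$. Apply (C.1) at time $i$, and sum over $\kappa'$. Since $|\mathcal K_{i+1}|\le|\mathcal E|$,
$$\mu_i(q)\sum_{\kappa'\in\mathcal K_{i+1}}\sum_\iota N_{\kappa'}(f_\iota)\lesssim\beta^2.$$
Applying (3.1) to the matrix units gives $\sum_\iota\|f_\iota\|_\infty\lesssim1$. Consequently,
$$\mu_i(q)\sum_\iota\|f_\iota\|_{i+1,b}\lesssim\beta. \tag{C.4}$$

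**Part IV: Transfer to the selected fragment.** Call $(u,y)$ *covered* if
$$N_{\kappa|uy}(f)\le2d^4\|f\|_{i+1,b}\qquad\text{for all }f.$$
Take an Auerbach basis $g_1,\dots,g_t$ for this norm, where $t\le d^2$. Its elements have norm one, and every coordinate of $f$ is at most $\|f\|_{i+1,b}$ in absolute value. An uncovered pair thus has $\sum_aN_{\kappa|uy}(g_a)>2d^4$.

The round is unproductive, so under the mixture of Step 3 this sum has expectation at most $2d^4\beta$. By Markov's inequality, that mixture draws an uncovered pair with probability at most $\beta$.

The quantity in the lemma is at most $\sum_q\alpha_i(q)J_q$, where
$$J_q=\sum_u\lambda_{i,q}(u)\sum_y\sum_{y',q'}N_{\kappa|uy}(f_{(y,y',q')}).$$
By (C.4), covered pairs contribute $\lesssim\beta$ to $\mu_i(q)J_q$.

For any pair with $y=(o,a)$, (3.1) bounds the innermost sum by
$$\lesssim P(o\mid q)+\sum_v|F_{vq}|P^*(o\mid v), \tag{C.5}$$
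where these are the conditional densities of $o_{i+1}$. In particular, $J_q\lesssim1$. By Lemma B.1(a), the product of (C.5) and $\mu_i(q)$ is
$$\lesssim P^{\pi'}(o)+P^{*,\pi'}(o)+\beta\sum_vP^*(o\mid v).$$
The first two densities are within $\beta_0$ in $L^1$, by the test at time $i$. Step 3 draws $(u,y)$ with density at least $\lambda_{i,q}(u)P^{\pi'}(o)/A$. Hence uncovered pairs also contribute $\lesssim\beta$ to $\mu_i(q)J_q$.

It follows that $\alpha_i(q)J_q\le\Lambda(\mu_i(q)+\eta)J_q\lesssim\Lambda\eta$. Summing over $q$ completes the proof. ∎

## D Proof of Theorem 5.4

**Construction.** The models are indexed by $a^*\in\{0,1\}^D$. An episode has $D$ calls, then $D$ local steps, then $D$ returns, and a final observation. The factor is a sign, with $q_0=+1$.

At step $h\le3D$, the state contains $q_{h-1}$, a fresh uniform sign $\xi_h$, and a coin of bias $1/(12D)$. If the coin lands heads, the observation shows $q_{h-1}$, and $q_h$ is a fresh uniform sign. We call this a *leak*. Otherwise, the observation is blank and the factor changes as follows.

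- A call sets $q_h=q_{h-1}\xi_h$.
- Local step $D+i$ keeps the factor if the action is $a_i^*$, and otherwise draws a fresh uniform sign.
- The return matching step $j$ sets $q_h=q_{h-1}\xi_j$.

The final observation is $q_{3D}$. The only reward is $\mathbf 1\{q_{3D}=+1\}$.

Future sufficiency holds with $\nu=12D$, and all histories lie in $\mathcal W_1$. If the first local action is wrong, every $q_h$ with $h\ge1$ is uniform, so $\rho=1/2$. If $a^*$ is played and there is no leak, the stored signs cancel. There is no leak with probability at least $3/4$, and after a leak the final sign is uniform. The optimal value is therefore at least $7/8$.

**Indistinguishability.** At the start of each episode, disclose each of $\xi_1,\dots,\xi_D$ independently with probability $1/2$. This can only help the learner. Let the null model draw a fresh sign at every local step. All its policies have value $1/2$.

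Fix the leak times, the disclosed signs and the actions. Suppose some $\xi_j$ is undisclosed and the string of local actions differs from $a^*$. We claim that the observations have the same law in model $a^*$ and in the null model.

Every observed factor after the first is multiplied by a fresh sign drawn at or after the previous leak. These observations are uniform and independent of the earlier ones. For the first observed factor, there are three cases.

- If it is seen at a step at most $D+1$, the models have behaved identically.
- If it is seen later in the local phase, it has either been randomized or equals $\xi_1\cdots\xi_D$. It is uniform given the disclosed signs.
- If it is seen after the local phase, a wrong action has randomized it.

This proves the claim. The learner's action probabilities along a given transcript do not depend on the model, so the claim also applies to adaptive learners.

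**Conclusion.** Let the learner use $N$ episodes, and regard one run of its output as episode $N+1$. The transcript probabilities of the two models agree unless some episode plays $a^*$ or discloses all $D$ signs. Their total variation distance is at most the null probability of that event. Averaged over $a^*$, this is at most $2(N+1)2^{-D}$.

The average expected value of the output is thus at most $1/2+2(N+1)2^{-D}$. A learner that is $1/8$-optimal with probability $3/4$ has expected value at least $9/16$. Therefore $N+1\ge2^{D-5}$. ∎
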